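# Compensating PDE actuator dynamics with unknown speed and gain using a fixed linear controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ODE plant driven through an exponentially stable PDE actuator whose time scale and gain are unknown constants in arbitrary compact intervals of positive numbers. Natarajan's Sylvester equation based feedback is known to tolerate sufficiently small changes in the speed of the actuator. We give a necessary and sufficient condition for one finite-dimensional linear time-invariant controller to stabilize the whole family at a prescribed rate, below the decay rate of the slowest actuator. The condition is a Hautus test on explicit ellipses in the complex plane. When no rate is prescribed, it suffices that each cascade pass the usual Hautus tests separately. The controller uses the plant output and finitely many bounded measurements of the actuator state, which are chosen in the design. The control and observation operators need not be admissible. Sufficiency requires a nondegeneracy assumption, which holds for boundary control with any finite number of inputs and for every single-input actuator with an infinite-dimensional reachable space. We show that the conclusion can fail for ODE actuators and for bounded static state feedback.

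**Keywords.** Cascade interconnection, delay margin, PDE actuator, robustness, simultaneous stabilization.

## 1 Introduction

When a finite-dimensional plant is driven through a pipe, a heated rod or a cable, its model is a PDE-ODE cascade. The form of the PDE is often better known than its transport speed or diffusion coefficient. In this paper we ask how much uncertainty of this kind a fixed linear controller can tolerate. We consider

$$\dot w=Ew+FCz,\qquad \theta\dot z=Az+\kappa Bu,\qquad y=Gw, \tag{1.1}$$

where $w$ is the plant state, $z$ is the actuator state and $A$ is exponentially stable. The constants $\theta\in[\theta_-,\theta_+]$ and $\kappa\in[\kappa_-,\kappa_+]$ are positive and unknown.

For known parameters, many such cascades have been stabilized by backstepping [9], [11], [20]. Natarajan [16, Theorem 3.4] treated all stable regular linear actuators using the Sylvester equation $E\Pi=\Pi A+FC$. Under a Hautus condition on the actuator transfer function $\mathbf G$, he obtained a stabilizing bounded state feedback. He also showed that it remains stabilizing when $A$ is replaced by $A+\delta A$ with $\delta$ *sufficiently small*. This perturbation is (1.1) with $\theta=\kappa=1/(1+\delta)$. Related Sylvester designs appear in [5], [13] and, for infinite-dimensional plants, in [3]. Natarajan and Paunonen [17] use filters to obtain finite-dimensional controllers for parabolic systems with non-admissible operators, again with robustness to small perturbations.

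Large uncertainty has been handled using adaptive controllers, for transport actuators in [10] and reaction-diffusion actuators in [12], and using time-varying controllers for delays [6], [15]. For linear time-invariant (LTI) controllers that measure only the plant output there is an obstruction. A strictly proper plant with a nonzero pole in the closed right half-plane has a finite achievable delay margin [14]; see also [18].

We show that measuring the actuator state removes this obstruction. Our results are as follows.

1. Under Assumption 3.2 on the actuator, "sufficiently small $\delta$" can be replaced by *any compact interval in $(-1,\infty)$ on which the Hautus conditions hold pointwise* (Corollary 3.10). No other interval is possible. The controller is finite-dimensional and LTI. It reads $y$ and finitely many bounded functionals of $z$, which we are free to choose. Neither admissibility nor regularity is needed.

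2. Under the same assumption, let $\alpha>0$ be smaller than the decay rate of $A/\theta_+$. One such controller achieves the rate $\alpha$ for all $(\theta,\kappa)$ if and only if each eigenvalue $\lambda$ of $E$ with $\operatorname{Re}\lambda\ge-\alpha$ is observable from $y$ and $[\lambda I-E\ \ F\mathbf G(\sigma)]$ has full row rank for all $\sigma$ in the ellipse (3.1) (Theorem 3.8 and Proposition 3.9).

3. Unlike [16, Theorem 3.4], we use a dynamic controller and exclude ODE actuators. The first result is false for bounded static feedback, and it is false if ODE actuators are allowed (Propositions 4.2 and 4.3).

The mechanism is easiest to see for a delay, where $z(x,t)=u(t-\theta(1-x))$ and $\partial_x^jz(1,t)=\theta^ju^{(j)}(t)$. A controller that reads $z$ can multiply the Laplace transform of its own output by $\sigma=\theta s$ without knowing $\theta$. We therefore design with functions of two frequencies, $s$ and $\sigma$. The price is that a characteristic function with no zeros at the physical points $\sigma=\theta s$ has no zeros on a larger set. The slices of that set are the ellipses.

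Several of our tools have earlier sources. Design over algebras of functions of parameters is studied in [7], and conformal methods for real uncertainty in [8]. Input filters are used in [2], [16] and [17]. Our ellipses are rescaled Bernstein ellipses, and the set they form is a preimage of the symmetrized bidisc [1]. Lemma 3.7 combines the finite-dimensional reduction of [16] with an explicit instance of Oka–Cartan interpolation.

*Notation:* $\mathcal L(X,Y)$ denotes the bounded linear operators from $X$ to $Y$. Real spaces are complexified when needed. A matrix function $f$ of complex variables is called *real* if $f(\bar x)=\overline{f(x)}$. "Holomorphic near a set" means holomorphic on an open neighborhood of it.

## 2 Actuator models and closed-loop systems

Let $A$ generate a strongly continuous semigroup $\mathbb T$ on a real Hilbert space $Z$, with growth bound $\omega_{\mathbb T}\in[-\infty,0)$. Let $Z_1$ be $D(A)$ with the norm $\|Az\|$, and let $Z_{-1}$ be the completion of $Z$ for the norm $\|A^{-1}z\|$. Let $B\in\mathcal L(\mathbb R^m,Z_{-1})$. Let $C:D(A)+A^{-1}B\mathbb R^m\to\mathbb R^q$ be linear, with a bounded restriction to $Z_1$. Every exponentially stable regular triple qualifies, with $C$ taken to be its $\Lambda$-extension.

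For $\operatorname{Re}\sigma>\omega_{\mathbb T}$ define
$$\mathbf H(\sigma)=(\sigma I-A)^{-1}B,\qquad \mathbf G(\sigma)=C\mathbf H(\sigma).$$
The identity
$$(\sigma I-A)^{-1}=-A^{-1}+\sigma A^{-1}(\sigma I-A)^{-1} \tag{2.1}$$
gives $\mathbf H(\sigma)=-A^{-1}B+\sigma(\sigma I-A)^{-1}A^{-1}B$ and $\mathbf G(\sigma)=\mathbf G(0)+\sigma CA^{-1}\mathbf H(\sigma)$. So both functions are holomorphic, and for each $\beta<-\omega_{\mathbb T}$ there is a $c$ such that
$$\|\mathbf H(\sigma)\|\le c(1+|\sigma|),\qquad \|\mathbf G(\sigma)\|\le c(1+|\sigma|)^2\qquad\text{for }\operatorname{Re}\sigma\ge-\beta. \tag{2.2}$$

In (1.1), $w(t)\in\mathbb R^n$ and $E,F,G$ are real matrices. A *controller* is a system
$$\dot\xi=A_c\xi+B_1y+B_2\Phi z,\qquad u=C_c\xi, \tag{2.3}$$
where $A_c,B_1,B_2,C_c$ are real matrices and $\Phi$ is a bounded operator from $Z$ to a finite-dimensional space. None of these depends on $\theta$ or $\kappa$. The closed-loop state operator is
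$$\mathcal A_{\theta,\kappa}(w,z,\xi)=\big(Ew+FCz,\ \theta^{-1}(Az+\kappa BC_c\xi),\ A_c\xi+B_1Gw+B_2\Phi z\big),$$
with domain $\{(w,z,\xi):Az+\kappa BC_c\xi\in Z\}$. Define
$$\chi_\kappa(s,\sigma)=\det\begin{bmatrix}sI-E&-\kappa F\mathbf G(\sigma)C_c\\-B_1G&sI-A_c-\kappa B_2\Phi\mathbf H(\sigma)C_c\end{bmatrix}. \tag{2.4}$$

**Lemma 2.1.** For $\theta,\kappa>0$, the operator $\mathcal A_{\theta,\kappa}$ generates a strongly continuous semigroup, and the following hold.

(i) A number $s$ with $\theta\operatorname{Re}s>\omega_{\mathbb T}$ is an eigenvalue if and only if $\chi_\kappa(s,\theta s)=0$.

(ii) Let $0\le\alpha<-\omega_{\mathbb T}/\theta$. The growth bound is less than $-\alpha$ if and only if $\chi_\kappa(s,\theta s)\ne0$ for $\operatorname{Re}s\ge-\alpha$.

(iii) If the growth bound is less than $-\alpha$ for all $(\theta,\kappa)$ in a compact subset of $(0,\infty)^2$, then there are $M$ and $\alpha'>\alpha$ such that $\|e^{t\mathcal A_{\theta,\kappa}}\|\le Me^{-\alpha't}$ on this subset for all $t\ge0$.

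*Proof.* We use a transformation of the type in [17, Lemma 3.2]:
$$\tilde z=z+\kappa A^{-1}BC_c\xi,\qquad \tilde w=w-\theta FCA^{-1}\tilde z.$$
It is bounded and boundedly invertible. The domain becomes $\{\tilde z\in D(A)\}$, and
$$\dot{\tilde z}=\theta^{-1}A\tilde z+\kappa A^{-1}BC_c\dot\xi,\qquad \dot{\tilde w}=Ew+\kappa F\mathbf G(0)C_c\xi-\theta\kappa FCA^{-2}BC_c\dot\xi .$$
Here $w$ and $\dot\xi$ are bounded linear functions of the new state. Thus $\mathcal A_{\theta,\kappa}$ is similar to $\theta^{-1}\operatorname{diag}(0,A,0)+P_{\theta,\kappa}$, with $P_{\theta,\kappa}$ bounded and of finite rank. Hence it is a generator.

The eigenvalue equation says that $z=\kappa\mathbf H(\theta s)C_c\xi$ and that $(w,\xi)$ lies in the kernel of the matrix in (2.4). This gives (i).

Compact perturbations of a generator preserve the essential growth bound $\omega_{\rm ess}$ [4, Proposition IV.2.12], so $\omega_{\rm ess}\le\omega_{\mathbb T}/\theta$. The growth bound is the maximum of $\omega_{\rm ess}$ and the spectral bound, and the spectrum in any half-plane $\operatorname{Re}s\ge\omega>\omega_{\rm ess}$ consists of finitely many eigenvalues [4, Corollary IV.2.11]. This gives (ii).

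For (iii), let $S_{\theta,\kappa}(\tau)$ be the transformed semigroup at time $\theta\tau$. Its generator is $\operatorname{diag}(0,A,0)+\theta P_{\theta,\kappa}$. So it is norm continuous in $(\theta,\kappa)$, uniformly for bounded $\tau$. The transformation and its inverse are also norm continuous. Each parameter value has a neighborhood and a $\tau>0$ such that $e^{\alpha\theta\tau}\|S_{\theta,\kappa}(\tau)\|\le1/2$ on that neighborhood. The semigroup property and a finite covering give the estimate. $\square$

## 3 ODE plant with uncertain PDE actuator

Fix $0<\theta_-<\theta_+$ and $0<\kappa_-\le\kappa_+$, and put
$$\theta_c=\frac{\theta_++\theta_-}2,\qquad d=\frac{\theta_+-\theta_-}2 .$$
A controller *achieves the rate $\alpha$* if $\mathcal A_{\theta,\kappa}$ has growth bound less than $-\alpha$ for all $(\theta,\kappa)\in[\theta_-,\theta_+]\times[\kappa_-,\kappa_+]$. Let $\Sigma_\alpha$ be the set of eigenvalues of $E$ with real part at least $-\alpha$. For $\lambda\in\Sigma_\alpha$ define the filled ellipse
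$$\mathcal E_\alpha(\lambda)=\Big\{\sigma\in\mathbb C:\ |\sigma-\theta_-\lambda|+|\sigma-\theta_+\lambda|\le d\Big(|\lambda+2\alpha|+\frac{|\lambda|^2}{|\lambda+2\alpha|}\Big)\Big\}. \tag{3.1}$$

**Assumption 3.1.** $0<\alpha<-\omega_{\mathbb T}/\theta_+$.

**Assumption 3.2.** At least one of the following holds.

(a) For some integer $\nu\ge1$, the relation $\sum_{j=0}^{\nu-1}A^{-j-1}Bv_j\in D(A^\nu)$ with $v_j\in\mathbb R^m$ implies $v_0=0$.

(b) $m=1$ and the vectors $A^{-j}B$, $j\ge1$, span an infinite-dimensional space. In this case we put $\nu=1$.

With $\nu=1$, condition (a) says that $Bv\in Z$ only for $v=0$, as in boundary control. For bounded $B$ and $\nu=2$, it says that $Bv\in D(A)$ only for $v=0$. Condition (b) excludes only those single-input actuators whose reachable part is an ODE.

**Assumption 3.3.** For each $\lambda\in\Sigma_\alpha$,
$$\operatorname{rank}\begin{bmatrix}\lambda I-E\\G\end{bmatrix}=n,\qquad \operatorname{rank}\begin{bmatrix}\lambda I-E&F\mathbf G(\sigma)\end{bmatrix}=n\quad\text{for all }\sigma\in\mathcal E_\alpha(\lambda).$$

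Lemma 3.5 will show that $\mathbf G$ is defined on these ellipses. We first prove that the input and its derivatives can be read approximately from the actuator state. This is the only use of Assumption 3.2.

**Lemma 3.4.** Let Assumption 3.2 hold and let $0<\beta<-\omega_{\mathbb T}$. For each integer $k\ge0$ and each $\varepsilon>0$ there is a $\Phi_k\in\mathcal L(Z,\mathbb R^m)$ such that
$$\|\Phi_k\mathbf H(\sigma)-\sigma^kI\|\le\varepsilon(1+|\sigma|)^{k+\nu+1}\qquad\text{on } S=\{\operatorname{Re}\sigma\ge-\beta\}.$$

*Proof.* After division by the weight, the rows of $\Phi_k\mathbf H(\sigma)$ and $\sigma^kI$ are continuous on $S$ and vanish at infinity. A complex $\Phi_k$ satisfying the estimate can be replaced by its real part. Call a $\mathbb C^m$-valued measure $\mu$ on $S$ *annihilating* if $\int\mathbf H\,d\mu=0$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\int\sigma^kd\mu=0$ for every annihilating $\mu$ with $\int(1+|\sigma|)^{k+\nu+1}d|\mu|<\infty$.

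Since $A\mathbf H(\sigma)=\sigma\mathbf H(\sigma)-B$, such a measure satisfies $\int\sigma\mathbf H\,d\mu=B\mu(S)$. So if $\mu(S)=0$, then $\sigma\mu$ is also annihilating. By induction it is enough to treat $k=0$.

In case (a), iterating (2.1) and integrating gives
$$\sum_{j=0}^{\nu-1}A^{-j-1}B\int\sigma^jd\mu=A^{-\nu}\int\sigma^\nu\mathbf H\,d\mu\in D(A^\nu).$$
Hence $\mu(S)=0$.

In case (b), suppose that $\mu(S)\ne0$. Let $Z_0$ be the kernel of the bounded operator $\int(\sigma I-A)^{-1}d\mu$. It is closed, $\mathbb T$-invariant and contains $A^{-1}B$. For $x\in Z_0$, two applications of (2.1) give
$$\mu(S)x=A^{-1}\int\big(\sigma^2(\sigma I-A)^{-1}x-\sigma x\big)\,d\mu\in D(A).$$
So the generator $A_0$ of $\mathbb T|_{Z_0}$ is bounded. Its spectrum lies in the half-plane $\operatorname{Re}\lambda<-\beta$.

On this half-plane $g(\lambda)=\int(\sigma-\lambda)^{-1}d\mu$ is holomorphic, and $g(A_0)=0$ by the definition of $Z_0$. Also $g\not\equiv0$, since $\lambda g(\lambda)\to-\mu(S)$ as $\lambda\to-\infty$. Hence $g=pg_1$, where $p$ is a nonzero polynomial and $g_1$ has no zeros on the spectrum of $A_0$. It follows that $p(A_0)=0$. The vectors $A^{-j}B$ then span a finite-dimensional space, contrary to (b). $\square$

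Next we introduce the coordinates
$$b=\frac{s}{s+2\alpha},\qquad \eta=\frac{\sigma-\theta_cs}{d(s+2\alpha)},\qquad \ell=1-b=\frac{2\alpha}{s+2\alpha}.$$
For $b\ne1$ we regard $s$ and $\sigma$ as functions of $(b,\eta)$:
$$s=2\alpha b/\ell,\qquad \sigma=2\alpha(\theta_cb+d\eta)/\ell. \tag{3.2}$$
The half-plane $\operatorname{Re}s\ge-\alpha$ becomes $|b|\le1$, with $b=1$ corresponding to $s=\infty$. The *physical points* $\sigma=\theta s$, $\theta\in[\theta_-,\theta_+]$, become $\eta=tb$, $t\in[-1,1]$.

Let $h(b,\eta)$ be the largest modulus of a root of $x^2-2\eta x+b^2$. Define
$$\mathcal D_r=\{h<r\},\qquad \mathcal K=\{h\le1\}.$$
The function $h$ is continuous, $h(\zeta b,\zeta\eta)=|\zeta|h(b,\eta)$ and $h\ge\max\{|b|,|\eta|\}$. So $\mathcal K$ is compact, and
$$|\ell|(1+|\sigma|)\le2+2\alpha\theta_+\qquad\text{on }\mathcal K'=\mathcal K\setminus\{b=1\}. \tag{3.3}$$

**Lemma 3.5.**

(i) For $r>0$, we have $h\le r$ if and only if $|b|\le r$ and $|\eta-b|+|\eta+b|\le r+|b|^2/r$. The same holds with all inequalities strict. In particular, the nonempty slices $b=\text{const}$ of $\mathcal K$ and $\mathcal D_r$ are convex and contain $\eta=0$. The set $\mathcal K$ contains all physical points with $|b|\le1$, and its slice at $s=\lambda\in\Sigma_\alpha$ is $\{\sigma\in\mathcal E_\alpha(\lambda)\}$.

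(ii) $\operatorname{Re}\sigma\ge-\alpha\theta_+$ on $\mathcal K'$.

(iii) A holomorphic function on $\mathcal D_1$ with no zeros at physical points has no zeros.

*Proof.* Let $x_1,x_2$ be the roots. Then $\eta\pm b=(\sqrt{x_1}\pm\sqrt{x_2})^2/2$ for suitable square roots. Away from the origin this gives
$$|\eta-b|+|\eta+b|=|x_1|+|x_2|=h+|b|^2/h .$$
The function $r+|b|^2/r$ is strictly increasing for $r\ge|b|$. Since $\eta\mp b=(\sigma-\theta_\pm s)/(d(s+2\alpha))$, (i) follows.

For $|x|<1$ consider the disc
$$\varphi_x(\zeta)=\big(x\zeta,\ x(1+\zeta^2)/2\big),\qquad|\zeta|\le1 .$$
The roots at $\varphi_x(\zeta)$ are $x$ and $x\zeta^2$, so these discs lie in $\mathcal D_1$. They cover $\mathcal D_1$: at a nonzero point take $x$ to be a root of largest modulus and $\zeta=b/x$. For $|\zeta|=1$ we have $\eta=b\operatorname{Re}\zeta$, so the boundary of each disc consists of physical points.

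At these boundary points $\operatorname{Re}\sigma\ge-\alpha\theta_+$. The minimum principle for harmonic functions gives (ii) on $\mathcal D_1$, and continuity gives it on $\mathcal K'$.

If $f$ is as in (iii), then $f\circ\varphi_x$ has no zeros on $|\zeta|=1$. By the argument principle, its number of zeros in the unit disc is independent of $x$. For $x=0$ it is a nonzero constant, so this number is zero. $\square$

Let $\mathfrak A_0$ be the set of real $m\times m$ matrix functions that are continuous on $\mathcal K$, holomorphic on $\mathcal D_1$ and zero where $b=1$. Each of them can be implemented approximately using measurements of $z$.

**Lemma 3.6.** Let Assumptions 3.1 and 3.2 hold. For each $T\in\mathfrak A_0$ and $\varepsilon>0$ there are an operator $\Phi$ as in (2.3) and a real polynomial matrix $R(b)$ such that
$$\|T-\ell^3R(b)\Phi\mathbf H(\sigma)\|<\varepsilon\qquad\text{on }\mathcal K'.$$

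*Proof.* The dilates $T(b/r,\eta/r)$ converge to $T$ uniformly on $\mathcal K$ as $r\downarrow1$. Each is holomorphic on $\mathcal D_r$. By the Cauchy estimates on complex lines through the origin, its expansion in homogeneous polynomials converges uniformly on $\mathcal K$. So $T$ is a uniform limit of real polynomials.

Put $g_j=1-((1+b)/2)^j$. This polynomial is divisible by $\ell$, is bounded by 2 on $\mathcal K$ and tends to 1 uniformly on compact subsets of $\mathcal K'$. Hence $g_j^{\,e}f\to f$ uniformly on $\mathcal K$ for each fixed integer $e\ge1$ and each $f\in\mathfrak A_0$.

First approximate $T$ by $g_jT$, and then replace the factor $T$ by a polynomial. This gives a polynomial $P\in\mathfrak A_0$ with $\|T-P\|<\varepsilon/3$. Let $k$ be its degree in $\eta$ and put $e=k+\nu+3$. Choose a new $j$ so that $\|P-g_j^{\,e}P\|<\varepsilon/3$. By (3.2), $\eta=(\ell\sigma/(2\alpha)-\theta_cb)/d$. Therefore
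$$g_j^{\,e}P=\ell^e\sum_{i=0}^kS_i(b)\sigma^i$$
with real polynomial matrices $S_i$. Apply Lemma 3.4 with $\beta=\alpha\theta_+$. By (3.3) and Lemma 3.5(ii), we can replace each $\sigma^iI$ by $\Phi_i\mathbf H(\sigma)$ with total error below $\varepsilon/3$. Take $R=\ell^{e-3}[S_0\ \cdots\ S_k]$ and $\Phi z=(\Phi_0z,\dots,\Phi_kz)$. $\square$

Define the filtered actuator transfer function $N=\ell^3F\mathbf G(\sigma)$. Under Assumption 3.1 it is holomorphic near $\mathcal K'$. By (2.2) and (3.3), it extends continuously to $\mathcal K$ with value zero where $b=1$. The next lemma says that, as far as the modes in $\Sigma_\alpha$ are concerned, $N$ is a *constant* matrix times an *invertible* function. The constant matrix plays the role of $\Pi B$ in [16].

**Lemma 3.7.** Let Assumptions 3.1 and 3.3 hold. There are $L\in\mathbb R^{n\times m}$ and a real $m\times m$ matrix function $U$, holomorphic and invertible near $\mathcal K$, such that

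(i) $\operatorname{rank}[\lambda I-E\ \ L]=n$ for all $\lambda\in\Sigma_\alpha$;

(ii) $U=I$ where $b=1$;

(iii) $Q=(sI-E)^{-1}(N-LU)$ extends holomorphically near $\mathcal K'$.

*Proof.* For $\lambda\in\Sigma_\alpha$ let $b_\lambda=\lambda/(\lambda+2\alpha)$ and $\mathcal K_\lambda=\mathcal K\cap\{b=b_\lambda\}$.

*Step 1: the matrix $L$.* Let $N_0(s)=\ell^3F\mathbf G(\theta_cs)$, the value of $N$ at $\eta=0$. Let $\Gamma$ consist of small disjoint circles around the points of $\Sigma_\alpha$. Define the real matrix
$$L=\frac1{2\pi i}\oint_\Gamma(\zeta I-E)^{-1}N_0(\zeta)\,d\zeta .$$
Since $(sI-E)(\zeta I-E)^{-1}=I-(\zeta-s)(\zeta I-E)^{-1}$, for $s$ inside $\Gamma$ we have
$$N_0(s)-L=(sI-E)\,\frac1{2\pi i}\oint_\Gamma\frac{(\zeta I-E)^{-1}N_0(\zeta)}{\zeta-s}\,d\zeta. \tag{3.4}$$
So $[\lambda I-E\ \ L]$ and $[\lambda I-E\ \ N_0(\lambda)]$ have the same range. As $\theta_c\lambda\in\mathcal E_\alpha(\lambda)$, (i) follows.

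*Step 2: local solutions.* By Assumption 3.3, the $n\times n$ minors of $[\lambda I-E\ \ N(b_\lambda,\eta)]$ have no common zero on a convex open neighborhood of the slice. Finitely many holomorphic functions with no common zero in a plane domain generate the unit ideal [19, Theorem 15.15]. Combining the corresponding adjugate matrices gives a holomorphic right inverse $R_0(\eta)$. Then $R_0\big([sI-E\ \ N]R_0\big)^{-1}$ is a right inverse of $[sI-E\ \ N]$, holomorphic near $\mathcal K_\lambda$ in $\mathbb C^2$. Applying it to $\partial_\eta N$ gives $P_\lambda$ and $V_\lambda$, holomorphic near $\mathcal K_\lambda$, with
$$\partial_\eta N=(sI-E)P_\lambda+NV_\lambda. \tag{3.5}$$

*Step 3: a global solution.* Any function $f(\eta)$ holomorphic near the slice extends holomorphically near $\mathcal K$. Indeed, for $r>1$ close to 1, put
$$(\operatorname{Ext}f)(b,\eta)=\frac1{2\pi i}\oint_{|x|=r}f\Big(\frac{x+b_\lambda^2/x}2\Big)\frac{x^2-b_\lambda^2}{x(x^2-2\eta x+b^2)}\,dx .$$
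This is holomorphic on $\mathcal D_r$. For $b=b_\lambda$, the substitution $\eta'=(x+b_\lambda^2/x)/2$ turns it into the Cauchy integral for $f(\eta)$ over the ellipse $h(b_\lambda,\eta')=r$.

Let $e_\lambda(b)=(1-b)\prod_{\lambda'\in\Sigma_\alpha\setminus\{\lambda\}}(b-b_{\lambda'})^n$. Starting from $f_0=V_\lambda/e_\lambda$, define
$$\tilde f_j=\operatorname{Ext}f_j(b_\lambda,\cdot),\qquad f_{j+1}=\frac{f_j-\tilde f_j}{b-b_\lambda},\qquad \tilde V_\lambda=e_\lambda\sum_{j=0}^{n-1}(b-b_\lambda)^j\tilde f_j .$$
Then $V=\sum_\lambda\tilde V_\lambda$ is holomorphic on some $\mathcal D_r$ with $r>1$ and vanishes where $b=1$. Moreover $V-V_\lambda$ is divisible by $(b-b_\lambda)^n$ near $\mathcal K_\lambda$. The poles of $(sI-E)^{-1}$ have order at most $n$, so (3.5) shows that
$$P=(sI-E)^{-1}(\partial_\eta N-NV)$$
is holomorphic near every $\mathcal K_\lambda$. This property and the vanishing at $b=1$ are preserved when $V$ is averaged with $\overline{V(\bar b,\bar\eta)}$. So we may take $V$ real.

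*Step 4: the function $U$.* Solve
$$\partial_\eta U=UV,\qquad U(b,0)=I$$
on the convex slices of $\mathcal D_r$. The solution is real, jointly holomorphic and invertible, and it satisfies (ii). Claim (iii) needs proof only near each $\mathcal K_\lambda$. There, for $b\ne b_\lambda$, we have $\partial_\eta Q=P+QV$, and hence
$$Q(b,\eta)=\Big(Q(b,0)+\int_0^\eta P(b,\eta')U(b,\eta')^{-1}d\eta'\Big)U(b,\eta).$$
By (3.4) and Step 3, the right side is holomorphic across $b=b_\lambda$. $\square$

We can now prove the main result.

**Theorem 3.8.** Consider the cascade (1.1) with an actuator as in Section 2. Suppose that Assumptions 3.1, 3.2 and 3.3 hold. Then there is a controller (2.3) that achieves the rate $\alpha$. In particular, for some $M$,
$$\|e^{t\mathcal A_{\theta,\kappa}}\|\le Me^{-\alpha t}\qquad\text{for all }t\ge0,\ \theta\in[\theta_-,\theta_+],\ \kappa\in[\kappa_-,\kappa_+].$$

*Proof.* Take $L$, $U$ and $Q$ from Lemma 3.7. By the Hautus test there are real matrices $K$ and $L_o$ such that all eigenvalues of $E+LK$ and of $E_o=E+L_oG$ have real part less than $-\alpha$.

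*Step 1: an ideal design.* For an $m\times m$ matrix function $X$ define
$$\mathcal M[X]=\begin{bmatrix}(sI-E)/(s+2\alpha)&-N/(s+2\alpha)\\-K&X\end{bmatrix}.$$
The first block row is continuous on $\mathcal K$ and equals $[I\ \ 0]$ where $b=1$. If $s$ is not an eigenvalue of $E$, then
$$(s+2\alpha)^n\det\mathcal M[X]=\det(sI-E)\det\big(X-K(sI-E)^{-1}N\big). \tag{3.6}$$
Let $X_0=U+KQ$. Since $Q\to0$ as $b\to1$ in $\mathcal K$, we have $X_0-I\in\mathfrak A_0$. Moreover,
$$X_0-K(sI-E)^{-1}N=\big(I-K(sI-E)^{-1}L\big)U. \tag{3.7}$$
Hence $(s+2\alpha)^n\det\mathcal M[X_0]=\det(sI-E-LK)\det U$. Both sides are holomorphic near $\mathcal K'$, so this holds on all of $\mathcal K'$. Thus $\mathcal M[X_0]$ is invertible on $\mathcal K$.

*Step 2: the unknown gain.* For $\varepsilon>0$ put
$$\psi(s)=\frac{\varepsilon(s+\alpha)}{1+\varepsilon(s+\alpha)},\qquad X_\kappa=X_0+(\kappa^{-1}-1)\psi I .$$
On $\mathcal K$ we have $0\le\operatorname{Re}\psi\le1$, so $|1+(\kappa^{-1}-1)\psi|\ge\min\{1,1/\kappa_+\}$. The right side of (3.7) tends to $I$ uniformly as $|s|\to\infty$ in $\mathcal K$. So there is an $r_0$, independent of $\varepsilon$ and $\kappa$, such that $\mathcal M[X_\kappa]$ is invertible where $|s|\ge r_0$, including at $b=1$.

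On the compact part of $\mathcal K$ where $|s|\le r_0$, the function $\psi$ tends to zero uniformly as $\varepsilon\to0$. We can therefore fix $\varepsilon$ so that $\mathcal M[X_\kappa]$ is invertible on $\mathcal K$ for all $\kappa\in[\kappa_-,\kappa_+]$. By compactness, the inverses are uniformly bounded.

*Step 3: implementation by measurements.* The function
$$T=X_0-\psi I-K(sI-E_o)^{-1}N$$
belongs to $\mathfrak A_0$ and does not depend on $\kappa$. Choose $R$ and $\Phi$ by Lemma 3.6, and put
$$\tilde X_\kappa=\kappa^{-1}\psi I+\ell^3R\Phi\mathbf H(\sigma)+K(sI-E_o)^{-1}N .$$
Then $\tilde X_\kappa-X_\kappa=\ell^3R\Phi\mathbf H-T$. By Step 2, a sufficiently accurate approximation makes $\mathcal M[\tilde X_\kappa]$ invertible on $\mathcal K'$ for all $\kappa\in[\kappa_-,\kappa_+]$.

*Step 4: the controller.* Let $Y(s)=-K(sI-E_o)^{-1}L_o$. The resolvent identity gives
$$YG(sI-E)^{-1}=K(sI-E)^{-1}-K(sI-E_o)^{-1}. \tag{3.8}$$
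We take the transfer function from $(y,\Phi z)$ to $u$ to be
$$\mathbf K(s)=\ell^3\psi^{-1}\begin{bmatrix}Y&-R\end{bmatrix}.$$
As functions of $s$, the factors $\psi$, $Y$ and $R$ are real, rational and proper. They have a real common denominator $\Delta$ whose zeros lie in $\operatorname{Re}s<-\alpha$. Then $p=\Delta\psi\ell^{-3}$ is a polynomial, and $\mathbf K=\Delta[Y\ \ {-R}]/p$ is strictly proper. Its block observer canonical form is a controller (2.3) for which $\det(sI-A_c)$ is a nonzero constant times $p^m$.

Taking Schur complements in (2.4) and using (3.8) and (3.6), we get
$$\begin{aligned}\chi_\kappa(s,\sigma)&=\det(sI-A_c)\det(sI-E)\det\Big(I-\kappa\mathbf K\begin{bmatrix}G(sI-E)^{-1}F\mathbf G(\sigma)\\\Phi\mathbf H(\sigma)\end{bmatrix}\Big)\\&=\det(sI-A_c)\,(\kappa/\psi)^m\det(sI-E)\det\big(\tilde X_\kappa-K(sI-E)^{-1}N\big)\\&=c\,(\kappa\Delta\ell^{-3})^m(s+2\alpha)^n\det\mathcal M[\tilde X_\kappa],\end{aligned}$$
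with a constant $c\ne0$. Put $\sigma=\theta s$. The computation is valid for all but finitely many $s$ with $\operatorname{Re}s\ge-\alpha$. By continuity, the first and last expressions agree at the remaining points too. By Step 3 the last expression has no zeros in this half-plane. Lemma 2.1 completes the proof. $\square$

Assumption 3.3 involves values of $\mathbf G$ at points that are not of the form $\theta\lambda$. Nevertheless it cannot be weakened.

**Proposition 3.9.** Let Assumption 3.1 hold. If a controller (2.3) achieves the rate $\alpha$, then Assumption 3.3 holds. Hence, under Assumptions 3.1 and 3.2, the rate $\alpha$ is achievable if and only if Assumption 3.3 holds.

*Proof.* Let $\lambda\in\Sigma_\alpha$. If $Ev=\lambda v$ and $Gv=0$ with $v\neq0$, then $(v,0,0)$ is a closed-loop eigenvector with eigenvalue $\lambda$. This is impossible, which gives the first rank condition.

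Fix $\kappa$. By Lemma 2.1 there is an $\alpha'\in(\alpha,-\omega_{\mathbb T}/\theta_+)$ such that $\chi_\kappa(s,\theta s)\ne0$ for $\operatorname{Re}s>-\alpha'$ and $\theta\in[\theta_-,\theta_+]$. Use the coordinates (3.2) with $\alpha'$ in place of $\alpha$. By Lemma 3.5(ii), $\chi_\kappa$ is holomorphic on $\mathcal D_1$. By Lemma 3.5(iii), it has no zeros there.

Let $\sigma\in\mathcal E_\alpha(\lambda)$. Since $|\lambda|\le|\lambda+2\alpha|<|\lambda+2\alpha'|$, the inequality in (3.1) becomes strict when $\alpha$ is replaced by $\alpha'$. So $(\lambda,\sigma)$ corresponds to a point of $\mathcal D_1$, and $\chi_\kappa(\lambda,\sigma)\ne0$. The first block row in (2.4) then has rank $n$, which gives the second rank condition. $\square$

We now specialize to the perturbations in [16, Theorem 3.4]. The state feedback setting of that theorem corresponds to $G=I$.

**Corollary 3.10.** Let the actuator be as in Section 2 and satisfy Assumption 3.2, and let $-1<\delta_-<\delta_+<\infty$. One controller (2.3) exponentially stabilizes
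$$\dot w=Ew+FCz,\qquad\dot z=(A+\delta A)z+Bu,\qquad y=Gw \tag{3.9}$$
for all $\delta\in[\delta_-,\delta_+]$ if and only if $(G,E)$ is detectable and
$$\operatorname{rank}\begin{bmatrix}\lambda I-E&F\mathbf G\big(\lambda/(1+\delta)\big)\end{bmatrix}=n\qquad\text{for all }\lambda\in\Sigma_0,\ \delta\in[\delta_-,\delta_+]. \tag{3.10}$$

*Proof.* The system (3.9) is (1.1) with $\theta=\kappa=1/(1+\delta)$. For necessity, detectability follows as in Proposition 3.9, and (3.10) follows from $\chi_\theta(\lambda,\theta\lambda)\ne0$.

For sufficiency, let $\theta_\pm=\kappa_\pm=1/(1+\delta_\mp)$. For small $\alpha>0$, Assumption 3.1 holds and $\Sigma_\alpha=\Sigma_0$. As $\alpha\downarrow0$, the compact sets $\mathcal E_\alpha(\lambda)$ decrease to the segment $[\theta_-\lambda,\theta_+\lambda]$. Full rank is an open condition, so Assumption 3.3 holds for small $\alpha$. Apply Theorem 3.8. $\square$

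At $\delta=0$, the rank condition (3.10) is the Hautus condition [16, Assumption 3.2]. If it holds there, then by analyticity it fails only on a set with no accumulation point in $(-1,\infty)$. The corollary applies to every compact interval that avoids this set.

**Remark 3.11.** The construction in Theorem 3.8 also works for $\theta_-=0$, since positivity of $\theta$ is used only in Lemma 2.1. It then gives one controller with closed-loop growth bound less than $-\alpha$ for every $\theta\in(0,\theta_+]$. In this case we do not claim a uniform $M$.

## 4 Static feedback and ODE actuators

In this section we show that Corollary 3.10 fails for bounded static feedback and for ODE actuators. Both proofs use the following estimate. For $\operatorname{Re}x>0$ put
$$\gamma(x)=\frac{|x+1|+|x-1|}{|x+1|-|x-1|}=\frac{(|x+1|+|x-1|)^2}{4\operatorname{Re}x}.$$

**Lemma 4.1.** Let $V(x,c)$ be a polynomial in $c$ of degree at most two, whose coefficients are real holomorphic functions on $\operatorname{Re}x>0$. Suppose that $V(x,c)\neq0$ for all such $x$ and all $c$ in a real interval $J$. For $c_0,c\in J$, the function $W(x)=V(x,c)/V(x,c_0)$ satisfies $W(1)>0$ and
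$$\gamma(x)^{-4}\le|W(x)|/W(1)\le\gamma(x)^4 .$$

*Proof.* The integral $\int_{c_0}^c(\partial_cV/V)(x,t)\,dt$ is a holomorphic logarithm of $W$, and it is real for $x>0$. Its imaginary part is the sum of the signed angles subtended by the segment from $c_0$ to $c$ at the roots of $V(x,\cdot)$. So it has modulus less than $2\pi$. Thus $W^{1/4}$ maps the right half-plane into itself and is positive at 1. The Schwarz lemma gives the estimate. $\square$

The *transport actuator* has $Z=L^2(0,1)$, $Az=z'$ on $\{z\in H^1(0,1):z(1)=0\}$, $B$ equal to the Dirac pulse at 1, and $Cz=z(0)$. Here $\omega_{\mathbb T}=-\infty$, $\mathbf H(\sigma)(x)=e^{-\sigma(1-x)}$ and $\mathbf G(\sigma)=e^{-\sigma}$. Assumption 3.2(a) holds with $\nu=1$.

**Proposition 4.2.** Consider (3.9) with the transport actuator, $E=a>0$ and $F=G=1$. Let $-1<\delta_-<\delta_+$. For all sufficiently large $a$, no feedback $u=K_1w+K_2z$ with $K_1\in\mathbb R$ and $K_2\in\mathcal L(Z,\mathbb R)$ is stabilizing for every $\delta\in[\delta_-,\delta_+]$. A controller (2.3) with this property exists for every $a$.

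*Proof.* The last claim follows from Corollary 3.10. Suppose that a static feedback is stabilizing on the whole interval. Put $c=1+\delta$, $J=[1+\delta_-,1+\delta_+]$ and $k(\sigma)=K_2\mathbf H(\sigma)$. The number $s=cax$ is a closed-loop eigenvalue exactly when
$$V(x,c)=a(cx-1)\big(c-k(ax)\big)-K_1e^{-ax}$$
vanishes. So Lemma 4.1 applies.

Fix $c_0<c_1<c_2$ in $J$, with Lagrange interpolation polynomials $l_0,l_1,l_2$. Put $W_j=V(\cdot,c_j)/V(\cdot,c_0)$, $W_*=\max_jW_j(1)>0$ and $x_0=1/(2c_2)$. Define
$$f(x)=\frac{V(x,1/x)}{V(x,c_0)}=\frac{-K_1e^{-ax}}{V(x,c_0)}=\sum_{j=0}^2l_j(1/x)W_j(x).$$
Below, $M_1,M_2,M_3$ are positive constants depending only on $c_0,c_1,c_2$. Lemma 4.1 gives $|f(x)|\le M_1W_*|x|^8$ on the line $\operatorname{Re}x=x_0$.

By the Riemann–Lebesgue lemma, $k(ax)\to0$ as $|x|\to\infty$ in $\operatorname{Re}x\ge x_0$. So $e^{ax}f(x)$ is bounded in that half-plane. The maximum principle applied to $x^{-8}e^{a(x-x_0)}f(x)$ then gives
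$$|f(1/c_j)|\le M_2W_*e^{-ax_0},\qquad j=0,1,2.$$
But $f(1/c_j)=W_j(1/c_j)$. For an index attaining $W_*$, Lemma 4.1 bounds this modulus below by $W_*/M_3$. Hence $e^{ax_0}\le M_2M_3$, which bounds $a$. $\square$

**Proposition 4.3.** Let $(A,B,C)$ be a two-dimensional realization of $\mathbf G(\sigma)=(\sigma-4)/(\sigma+1)^2$. Let $E=\operatorname{diag}(1,2)$, $F=[1\ \ 1]^\top$ and $G=I$. Then (3.10) holds for $\delta\in[-24/49,0]$, but no controller (2.3) stabilizes (3.9) for all these $\delta$.

*Proof.* Here $\theta=\kappa\in[1,49/25]$. Since $\theta\lambda<4$ for $\lambda=1,2$, condition (3.10) holds.

Suppose that a stabilizing controller exists, and put $V(s,\theta)=(\theta s+1)^2\chi_\theta(s,\theta s)$. Since $m=1$, the determinant (2.4) is affine in $\kappa\mathbf H(\sigma)$. Also $(\sigma+1)^2\mathbf H(\sigma)$ is a polynomial of degree at most one. So $V$ has degree at most two in $\theta$, and Lemma 4.1 applies.

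At $s=\lambda\in\{1,2\}$, one row of the matrix in (2.4) equals $-\kappa\mathbf G(\sigma)[0\ \ C_c]$. Take out the scalar factor, and use this row to eliminate $\kappa$ and $\sigma$ from the other rows. This gives $V(\lambda,\theta)=c_\lambda\theta(\theta\lambda-4)$ with constants $c_\lambda\ne0$. For $W=V(\cdot,\theta)/V(\cdot,1)$ and $\theta=49/25$, we obtain
$$\frac{W(2)}{W(1)}=\frac{3(2-\theta)}{4-\theta}=\frac1{17}<\frac1{16}=\gamma(2)^{-4}.$$
This contradicts Lemma 4.1. $\square$

## 5 Illustrative examples

In the first two examples $\mathbf G$ has no zeros, so the size of the ellipses plays no role. In the third example it determines the best rate.

**Example 5.1 (unknown delay and gain).** With $m$ copies of the transport actuator, (1.1) represents
$$\dot w(t)=Ew(t)+\kappa Fu(t-\theta).$$
Let $(E,F)$ be controllable and $(G,E)$ observable. Since $\mathbf G(\sigma)=e^{-\sigma}I$ and $\omega_{\mathbb T}=-\infty$, Assumptions 3.1–3.3 hold for every $\alpha>0$. So one finite-dimensional LTI controller achieves any prescribed rate over any compact intervals of positive delays and gains. By Remark 3.11 it can also cover all delays in $(0,\theta_+]$. This is consistent with [14], because the controller measures $\Phi z$ as well as $y$.

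For $E=a\ge0$ and $F=1$, the factors in Lemma 3.7 can be taken to be
$$L=\Big(\frac{2\alpha}{a+2\alpha}\Big)^3e^{-\theta_ca},\qquad U=\exp\Big(-(\sigma-\theta_cs)\frac{(a+2\alpha)^2}{(s+2\alpha)^2}\Big).$$

**Example 5.2 (unknown diffusion coefficient).** Consider
$$\dot w=Ew+Fz_x(0,t),\qquad\theta z_t=z_{xx},\qquad z(0,t)=0,\qquad z(1,t)=\kappa u(t)$$
on $Z=L^2(0,1)$. This is a Neumann interconnection of the type studied in [20]. We have $\omega_{\mathbb T}=-\pi^2$ and
$$\mathbf H(\sigma)(x)=\frac{\sinh(\sqrt\sigma\,x)}{\sinh\sqrt\sigma},\qquad\mathbf G(\sigma)=\frac{\sqrt\sigma}{\sinh\sqrt\sigma}.$$
Both $\|\mathbf H(\sigma)\|$ and $\|C(\sigma I-A)^{-1}\|$ decay like $\sigma^{-1/4}$ as $\sigma\to+\infty$, whereas admissibility would require $O(\sigma^{-1/2})$. So [16, Theorem 3.4] does not apply on this state space.

Assumption 3.2(a) holds with $\nu=1$, because $\mathbf H(0)(x)=x$ is not in $D(A)$. Also $\mathbf G$ has no zeros. For a controllable and observable plant, Theorem 3.8 therefore gives every rate $\alpha\in(0,\pi^2/\theta_+)$, for arbitrary compact intervals of positive $\theta$ and $\kappa$.

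**Example 5.3 (the exact cost of uncertainty).** Take the transport actuator with the output $Cz=2z(0)-z(1/2)$, and let $E=0$ and $F=G=1$. The cascade is
$$\dot w(t)=\kappa\big(2u(t-\theta)-u(t-\theta/2)\big).$$
The zeros of $\mathbf G(\sigma)=2e^{-\sigma}-e^{-\sigma/2}$ are $2\ln2+4\pi ij$, $j\in\mathbb Z$. The ellipse $\mathcal E_\alpha(0)$ is the disc $|\sigma|\le\alpha d$. By Proposition 3.9, a controller (2.3) achieving the rate $\alpha>0$ exists if and only if
$$\alpha<\frac{4\ln2}{\theta_+-\theta_-}.$$
The threshold depends only on the length of the interval for $\theta$, and not on its location or on the interval for $\kappa$.

## 6 Conclusions and future work

For exponentially stable actuators satisfying Assumption 3.2, we have replaced the small-perturbation statement of [16, Theorem 3.4] by an exact description of the compact parameter intervals that one finite-dimensional LTI controller can stabilize. We have also determined which rates below $-\omega_{\mathbb T}/\theta_+$ are achievable when the time scale and the gain vary independently.

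Our proof gives no bound on the order of the controller, the number of measurements or the overshoot $M$. Finding such bounds is the main step toward a practical design. Other open directions are time-varying parameters, a different unknown speed in each input channel, and multi-input actuators that do not satisfy Assumption 3.2(a).
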